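# A SHARP LOWER BOUND FOR DETERMINISTIC ROTATING-COORDINATE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimization algorithms are considered which at each stage minimize exactly along the vectors of an orthonormal basis of $E^n$, and then over a subspace of dimension at most $\sqrt n$. The bases and subspaces may be any deterministic functions of the earlier iterates and their values. The Gauss-Seidel and Rosenbrock algorithms are examples. On smooth strongly convex functionals with condition number $\kappa$, every such algorithm needs, in the worst case, at least a constant times $\kappa\sqrt n\log(1/\epsilon)$ stages to reduce the error by a factor $\epsilon\le\frac14$. This is proved for large $n$, under the restrictions $\kappa\ge n$ and $\kappa\sqrt n\log(1/\epsilon)\le\exp(n^{1/20})$. A small change in Rosenbrock's rule attains the bound up to a constant factor.

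## INTRODUCTION

The Gauss-Seidel algorithm is slow when the functional has a narrow valley oblique to the axes. Rosenbrock [9] proposed turning the axes after each sweep so that the first one follows the progress just made. Elkin [3, Section 4.2] presents this as an attempt to gain speed from the history of the iteration, and proves convergence. The only property of the directions used in that proof is that they come in blocks of $n$ orthogonal vectors, so it covers every rule for turning the axes. It gives no rate. We ask how much speed the best such rule can gain when the step-size is found by exact minimization.

For fixed axes a good deal is known. Upper bounds are given by Hong, Wang, Razaviyayn and Luo [4] and by Sun and Hong [10], and worst-case analyses by Kamri, Glineur, Hendrickx and Necoara [6]. The closest result is that of Sun and Ye [11]. They show that Gauss-Seidel can need order $n\kappa\log(1/\epsilon)$ sweeps on a quadratic, whereas independent random coordinates need only $O(n\kappa\log(1/\epsilon))$ single steps (Nesterov [8]). They ask whether every deterministic coordinate method suffers such a loss. These lower bounds use a functional fitted to axes known in advance, and they do not apply when the axes respond to the iterates.

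Chapter I defines the algorithms and collects two tools. In Chapter II we prescribe iterates, values and gradients against an arbitrary rule. Chapter III shows that these data belong to a smooth strongly convex functional. Chapter IV contains the resulting lower bound and an algorithm which attains it.

The conclusions are as follows, for large $n$ and for $\kappa$ and $\epsilon$ in the range given in the abstract. No deterministic rule for turning the axes improves the linear dependence on $\kappa$, even with an extra minimization over $\sqrt n$ directions of its choice after each sweep. The optimal number of stages is of order exactly $\kappa\sqrt n\log(1/\epsilon)$. Thus all these algorithms lose a factor $\sqrt n$ against random coordinates, which answers the question of Sun and Ye for this class. On the other hand, the factor $n$ for Gauss-Seidel falls to $\sqrt n$ if the first new axis is aimed at the centroid of the preceding sweep.

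# CHAPTER I

# PRELIMINARIES

**1.1 Rotation Algorithms.** Let $\mathcal G(c,C)$ be the class of differentiable functionals $g:E^n\to R$ for which $g-\frac c2\|\cdot\|^2$ is convex and the gradient $g'$ has Lipschitz constant $C$. Here $0<c<C$. We write $\kappa=C/c$ and $g^*=\min g$. A subspace and the orthogonal projection onto it are denoted by the same letter.

**Definition 1.1.1.** A *rotation algorithm* starts from a point $x_0$ and performs stages $k=0,1,\dots$ of the following form.

(a) It selects an orthonormal basis $e_{k,1},\dots,e_{k,n}$.

(b) With $u_{k,0}=x_k$, the iterate $u_{k,i}$ minimizes $g$ on the line through $u_{k,i-1}$ parallel to $e_{k,i}$. We put $y_k=u_{k,n}$.

(c) It selects a subspace $S_k$ of dimension at most $\sqrt n$, and $x_{k+1}$ minimizes $g$ on $y_k+S_k$. This is the *block step*.

Each selection is an arbitrary function of the iterates obtained so far and of the values of $g$ at them. It may also depend on $c$, $C$ and the intended number of stages.

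With $S_k=0$ the definition includes Gauss-Seidel with any deterministic reordering of the axes between sweeps, and the Rosenbrock directions of both [9] and [3]. With $S_k\ne0$ it includes minimization over the span of several earlier displacements. Trial values computed inside a line search are not available to the selection rule.

**1.2 Interpolation.** Suppose that a number $F(u)$ and a vector $\gamma(u)$ are attached to each member $u$ of a finite indexed family of points. Put

$$B(u,v)=F(v)-F(u)-\gamma(u)\cdot(v-u).$$

**Lemma 1.2.1.** If $C\ge2c$ and

$$B(u,v)\ge \|\gamma(u)-\gamma(v)\|^2/C+c\|u-v\|^2$$

for all $u,v$, then some $g\in\mathcal G(c,C)$ satisfies $g(u)=F(u)$ and $g'(u)=\gamma(u)$ for all $u$.

*Proof:* By Taylor, Hendrickx and Glineur [12, Theorem 4], such a $g$ exists if and only if, for all pairs,

$$2\Big(1-\frac cC\Big)B(u,v)\ge \frac{\|\gamma(u)-\gamma(v)\|^2}{C}+c\|u-v\|^2-\frac{2c}{C}(\gamma(u)-\gamma(v))\cdot(u-v).$$

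The last inner product equals $B(u,v)+B(v,u)$, which is non-negative. ∎

**1.3 Sums with Random Signs.** Let $\mathcal F_0\subset\dots\subset\mathcal F_T$ be a filtration of a finite probability space. We call $X=\sum_{k\le j<T}X_j$ a *sum of size $\rho$ from $k$* if each $X_j\in E^n$ is $\mathcal F_{j+1}$-measurable and

$$\mathbf E[\exp(z\cdot X_j)\mid\mathcal F_j]\le\exp(\rho_j^2\|z\|^2/2),\qquad z\in E^n,$$

for constants $\rho_j$ with $\sum\rho_j^2\le\rho^2$. The inequality holds if $X_j=\sum_i\varepsilon_i\lambda_iv_i$, where the $\varepsilon_i$ are new independent random signs, the $v_i$ are orthonormal, $|\lambda_i|\le\rho_j$, and the $\lambda_i,v_i$ are $\mathcal F_j$-measurable. Size is subadditive, by the inequalities of Hölder and Minkowski.

The next lemma is standard. The argument for (a) is that of [5].

**Lemma 1.3.1.** Let $X,Y$ be sums of sizes $\rho,\rho'$ from $k$, and let $0<t\le n$.

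(a) If $W$ is an $\mathcal F_k$-measurable orthogonal projection of rank at most $d$, then $\|WX\|\le2\rho\sqrt{d+t}$, except with probability $e^{-t}$.

(b) $|X\cdot Y-\sum_jX_j\cdot Y_j|\le8\rho\rho'\sqrt{nt}$, except with probability $(2T+4)e^{-t}$.

*Proof:* For an independent standard Gaussian vector $z$,

$$\mathbf E\exp\frac{\|WX\|^2}{4\rho^2}=\mathbf E\exp\frac{X\cdot Wz}{\sqrt2\rho}\le\mathbf E\exp\frac{\|Wz\|^2}{4}\le2^{d/2}.$$

Markov's inequality gives (a).

By (a), all the partial sums $Y_{<j}$ have norm at most $b=2\rho'\sqrt{2n}$, except with probability $Te^{-t}$. Replace any larger partial sum by zero. Then $\sum_jX_j\cdot Y_{<j}$ has moment generating function at most $\exp(\lambda^2\rho^2b^2/2)$. Its modulus therefore exceeds $\rho b\sqrt{2t}$ with probability at most $2e^{-t}$. Exchanging $X$ and $Y$ and adding gives (b). ∎

# CHAPTER II

# A SLOW SEQUENCE OF ITERATES

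**2.1 Introduction.** We answer the line searches first and find the functional afterwards. This is the resisting oracle of Nemirovski and Yudin [7]; interpolation has been used for lower bounds by Drori and Taylor [1], among others. Our answers contain random signs, a choice suggested by the fact that a random walk in high dimension has many extreme points (see Eldan [2]).

The main part of each gradient is built from the signs of *later* stages, so that the algorithm cannot aim at it. A small drift built from *earlier* signs keeps the iterates moving down this gradient. The components of the gradient near the axis being searched are removed by a window of about $\sqrt n$ axes, which moves slowly through the sweep.

Fix a rotation algorithm and a starting point. Throughout this chapter and the next, assume

$$n\le\kappa\le\exp(n^{1/20}),\qquad 1\le K\le\exp(n^{1/20}).\tag{2.1.1}$$

Let $\delta>0$ be a small absolute constant, and let $n$ be large in terms of $\delta$. Constants in $O(\cdot)$ are absolute and *independent of $\delta$*. The symbol $o(\cdot)$ refers to $n\to\infty$ with $\delta$ fixed, uniformly in everything else. Put

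$$w=\lceil\sqrt n/\delta\rceil,\quad \tau=w^{-1/2},\quad\sigma=\tau^{1/2},\quad\Gamma=n/w,\quad\ell=\lceil n^{1/20}\rceil,\quad\beta=\sigma\ell,$$

$$\nu=\delta\kappa,\quad H=\lceil\nu\Gamma\rceil,\quad M=\lceil\nu/\tau\rceil,\quad N=K+H,\quad r_k=e^{-k/H}.$$

Here $w$ is the width of the window and $r_k$ is the scale of stage $k$. Since $\tau,\sigma,\Gamma$ have orders $n^{-1/4},n^{-1/8},n^{1/2}$, we have

$$\begin{gathered}\tau\sqrt\Gamma\le\delta,\qquad\beta\ell=o(1),\qquad\ell/\tau=o(\Gamma),\qquad\beta\sqrt w=o(\sqrt\Gamma),\\ w+\Gamma+\beta^2w^2=o(\nu),\qquad\tau^3n\to\infty.\end{gathered}\tag{2.1.2}$$

These relations will be used freely. For $l\ge k$ put $m(k,l)=\min\{l-k+1,H\}$. Then

$$\sum_{j=k}^lr_j^2\le r_k^2\,m(k,l),\qquad\sum_{j=k}^lr_j\le2r_k\,m(k,l).$$

Define two sequences, equal to zero outside the stated ranges:

$$\eta_t=\frac{1000\,\sigma}{\sqrt t}\quad(1\le t\le M),\qquad\omega_t=\min\Big\{\delta,\ \frac1{\sigma\sqrt{\min\{t+1,M\}}}\Big\}\quad(0\le t<H).$$

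Since $\log M=O(\ell)$,

$$\|\eta\|_1=O(\sqrt\nu),\qquad\|\eta\|_2=O(\sigma\sqrt\ell),\qquad\|\omega\|_2^2\le\frac{1+\log M}{\tau}+\frac H{\tau M}=O(\Gamma).\tag{2.1.3}$$

The choice imitates the factorization of $(1-z)^{-1}$ into two square roots: both sequences are small, but their convolution is not.

**Lemma 2.1.1.** For $1\le m\le H$,

$$\sum_{t=0}^{m-1}\big(\sqrt\Gamma\,\omega_t+(\omega*\eta)_t\big)\ge1000\,m+\tfrac12\delta\sqrt{\Gamma m}.$$

*Proof:* As $\omega_t\ge\delta/\sqrt{t+1}$, it is enough to show that $\frac12\sqrt\Gamma\,\omega_t+(\omega*\eta)_t\ge1000$ for $t<H$. If $t=0$ or $\omega_{t-1}=\delta$, then $\omega_t\ge\delta/2$ and the first term suffices. Otherwise $\omega_{t-1}=1/(\sigma\sqrt j)$ with $j=\min\{t,M\}$. Since $\omega$ is non-increasing, $(\omega*\eta)_t\ge\omega_{t-1}(\eta_1+\dots+\eta_j)\ge1000$. ∎

**2.2 Step-sizes and Values.** We answer stages $0,\dots,N+H$, extending the selection rules arbitrarily to records on which they are undefined. Let $\mathcal F_k$ be generated by the signs drawn before stage $k$. Then $x_k$, $S_{k-1}$ and the basis $e_i=e_{k,i}$ are $\mathcal F_k$-measurable.

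Call the first $3w$ steps of the sweep its *head*, the last $w$ its *tail*, and the others its *middle*. The iterate $u_{k,i}$ belongs to the head if $i\le3w$, to the middle if $3w\le i\le n-w$, and to the tail if $i\ge n-w$. Let $A_k$ and $Z_k$ be the spans of the head axes and of the tail axes, and let $P_{k,i}$ be the span of $e_1,\dots,e_i$. Put $Z_{-1}=S_{-1}=0$.

Choose orthonormal vectors $v_1,\dots,v_w$ in $A_k$ which are orthogonal to $Z_{k-1}+S_{k-1}$. This is possible because $3w-w-\sqrt n\ge w$. Draw new independent signs $\varepsilon_i$, $\varepsilon_j'$ and put

$$\xi_k=n^{-1/2}\sum_{\rm middle}\varepsilon_ie_i,\qquad a_k=r_k\sigma\sum_{j=1}^w\varepsilon'_jv_j.$$

The drift is

$$b_k=r_k\sum_{j<k}\eta_{k-j}\,\xi_j,\tag{2.2.1}$$

except that $b_k=0$ if this vector has norm greater than $r_k\beta$. Part of $b_k$ is carried out in the tail, part in the block step, and the remainder $\bar b_{k+1}$ in the next sweep. Precisely, with $\bar b_0=0$, define

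$$q_k=\bar b_k+Z_kb_k,\qquad\zeta_k=a_k+\sum_{\rm middle}(r_k\tau+|q_k\cdot e_i|)\,\varepsilon_ie_i+2r_k\sigma\sum_{\rm tail}\varepsilon_ie_i,$$

$$s_k=\zeta_k+q_k,\qquad u_{k,i}=x_k+P_{k,i}s_k,$$

$$x_{k+1}=y_k+S_k(I-Z_k)b_k,\qquad\bar b_{k+1}=(I-S_k)(I-Z_k)b_k.$$

The reported values begin with $F(x_0)=0$. A head, tail or block step of length $t$ lowers $F$ by $\tau t^2/2$. A middle step lowers $F$ by $r_k^2\tau^4/2$.

For every choice of signs we have $\|q_k\|\le3r_k\beta$ and

$$\varepsilon_i\,s_k\cdot e_i\ge r_k\tau\quad\text{for each middle step }i.\tag{2.2.2}$$

Since $\sigma\sqrt w=1/\sigma$, the head lowers $F$ by $(\frac12+o(1))r_k^2$ and the tail by $(2+o(1))r_k^2$. The middle lowers it by at most $\delta^2r_k^2/2$, and the block step by $o(r_k^2)$. Hence

$$2r_k^2\le F(x_k)-F(x_{k+1})\le3r_k^2.\tag{2.2.3}$$

If two iterates $u,v$ of stage $k$ have $d$ middle steps between them, then

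$$\|u-v\|=O(r_k)(1/\sigma+\tau\sqrt d)=O(r_k\sqrt\Gamma).\tag{2.2.4}$$

Likewise $\|\zeta_k\|=O(r_k\sqrt\Gamma)$.

**2.3 Gradients.** These are never shown to the algorithm, so they may depend on later signs. Their main part is

$$G_k=-r_k\sum_{t\ge0}\omega_t\,\xi_{k+t}.$$

We modify it in one way between sweeps and in another way in the middle of a sweep.

Let $Q_k$ be spanned by $Z_{k-1}$, $S_{k-1}$, $A_k$ and the vectors $x_k-u_{j,i}$ for which $\max\{0,k-\ell\}\le j<k$ and $i$ is a multiple of $\lceil n/\ell\rceil$. This subspace is $\mathcal F_k$-measurable and has dimension $O(w)$. Put

$$J_k=(I-Q_k)G_k.$$

Give the iterates of stage $k$ the non-decreasing *clock*

$$\theta(u)=\begin{cases}2k+\|u-x_k\|^2/\|A_ks_k\|^2&\text{in the head,}\\ 2k+1&\text{in the middle,}\\ 2k+2-\|y_k-u\|^2/\|Z_ks_k\|^2&\text{in the tail.}\end{cases}$$

Let $p_k=u-x_k$, where $u$ is the last iterate of the head with $\theta(u)\le2k+\frac13$.

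For $3w\le i\le n-w$, let $D_{k,i}$ be the linear map which annihilates the head and tail axes and multiplies a middle axis $e_j$ by $\min\{1,\max\{0,|j-i|/w-1\}\}$. Put

$$\chi(t)=\operatorname{sgn}(t)\Big(\tau+\max\big\{0,\,1-\big||t|/w-1\big|\big\}\Big),\qquad\chi(0)=0,$$

$$h_{k,i}=r_k\tau\sum_{j\ \rm middle}\chi(i-j)\,\varepsilon_je_j,\qquad R_{k,i}=D_{k,i}G_{k+1}+h_{k,i}+\ell\tau p_k.$$

The weight $\lambda=\lambda(u)$ depends on the distance from $\theta(u)$ to the nearest odd integer. It is $0$ for distance at most $\frac13$, is $1$ for distance at least $\frac23$, and is linear in between. For $u=u_{k,i}$ with $k\le N$, define

$$\gamma(u)=\lambda J+(1-\lambda)R+E\tag{2.3.1}$$

by the following table.

| | $J$ | $R$ | $E$ |
|---|---|---|---|
| head | $J_k$ | $R_{k,3w}$ | $\tau(u-u_{k,3w})-(1-\lambda)\tau Z_ks_k-\lambda\tau(I-A_k)\bar b_k$ |
| middle | not used | $R_{k,i}$ | $-\tau Z_ks_k$ |
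| tail | $J_{k+1}$ | $R_{k,n-w}$ | $\tau(u-y_k)-\lambda\tau a_{k+1}-\lambda\tau(I-Z_k)b_k$ |

The rows agree at $i=3w$ and at $i=n-w$. Since $A_ks_k=a_k+A_k\bar b_k$,

$$\gamma(x_k)=J_k-\tau a_k-\tau\bar b_k,\qquad\gamma(x_{k+1})=\gamma(y_k)+\tau(x_{k+1}-y_k).\tag{2.3.2}$$

**Lemma 2.3.1.** We have $\gamma(u_{k,i})\cdot e_{k,i}=0$ for $1\le i\le n$, and $S_{k-1}\gamma(x_k)=0$.

*Proof:* In the head and in the tail, respectively,

$$A_k\gamma(u)=\tau(u-u_{k,3w})+(1-\lambda)\ell\tau p_k,\qquad Z_k\gamma(u)=\tau(u-y_k).\tag{2.3.3}$$

These differences involve only axes after the current one. If $\lambda<1$, then $p_k$ involves only axes before it. In the middle, $D_{k,i}e_i=0$ and $\chi(0)=0$. Finally, each of the three terms of $\gamma(x_k)$ in (2.3.2) is orthogonal to $S_{k-1}$. ∎

**2.4 Basic Estimates.** As sums from $k$, the vector $\xi_k$ has size $n^{-1/2}$, the vectors $P_{k,i}\zeta_k$ have size $O(r_k\beta)$, and $G_k$ and $h_{k,i}$ have size $O(r_k\tau)$. For $G_k$ this follows from (2.1.3) and $\Gamma=n\tau^2$.

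Every probabilistic estimate from here on is an instance of Lemma 1.3.1. The sums and projections involved are defined for all choices of signs and are labelled by a bounded number of stage and step indices. We apply the lemma for *all* values of these indices. By (2.1.1) this makes $e^{O(\ell)}$ applications, with $T=e^{O(\ell)}$. If $t$ is a sufficiently large absolute multiple of $\ell$, some choice of signs satisfies them all. Fix such a choice. For the sums $X,Y$ and the $\mathcal F_k$-measurable $W,z$ that occur below, we then have

$$\begin{gathered}\|WX\|=O\big(\rho\sqrt{\operatorname{rank}W+\ell}\,\big),\qquad z\cdot X=O(\rho\sqrt\ell)\|z\|,\\ X\cdot Y=\sum_jX_j\cdot Y_j+O(\rho\rho'\sqrt{n\ell}).\end{gathered}\tag{2.4.1}$$

In particular, the vector (2.2.1) has norm $O(r_k\sigma\sqrt\ell)\le r_k\beta$, so it is never replaced by zero. Each head step has length $O(r_k\beta\sqrt\ell)$ and thus advances the clock by $o(1)$. Therefore

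$$\tau\|p_k\|^2\ge r_k^2/4.\tag{2.4.2}$$

Next let $X$ have size $O(r_k\tau)$ from $k+1$, and let $\Psi$ be an $\mathcal F_{k+1}$-measurable symmetric contraction. For $u,v,d$ as in (2.2.4),

$$\Psi X\cdot(v-u)=O(r_k^2\sigma\sqrt\ell)\big(1+\sqrt{\tau^3d}\,\big)=o(r_k^2)(1+\tau^3d).\tag{2.4.3}$$

**Lemma 2.4.1.** Let $u$ and $v$ be iterates of stages $k$ and $l\ge k$, and put $m=m(k,l)$.

(a) $\|v-u\|=O(r_k)\big(\sqrt{\Gamma m}+\min\{\beta m,\sqrt{\nu m}\}\big)$.

(b) For the $\mathcal F_k$-measurable vectors $z$ and projections $W$ of rank $O(w)$ that occur below,
$$z\cdot(v-x_k)=o(r_km)\|z\|,\qquad\|W(v-x_k)\|=o(r_k)(\sqrt{\Gamma m}+m).$$

(c) $\|\gamma(v)-\gamma(u)\|=O(r_k\sqrt m)$.

*Proof:* Let $v=u_{l,i}$. Since $x_{j+1}-x_j=\zeta_j+b_j+\bar b_j-\bar b_{j+1}$,

$$v-x_k=U+V+O(r_k\beta),\tag{2.4.4}$$

where

$$U=\sum_{j=k}^{l-1}\zeta_j+P_{l,i}\zeta_l,\qquad V=\sum_{j\ge0}\pi_j\xi_j,\qquad\pi_j=\sum_{t=k}^{l-1}r_t\,\eta_{t-j}.$$

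The sum $U$ has size $O(r_k\beta\sqrt m)$ from $k$. By the last estimate in (2.4.1),

$$\|U\|^2=O(r_k^2\Gamma m)+O(r_k^2\beta^2m\sqrt{n\ell})=O(r_k^2\Gamma m).$$

Young's inequality and the triangle inequality, with (2.1.3), give $\|\pi\|_2=O(r_k)\min\{\sqrt{\nu m},\beta m\}$. As $V$ has size $\|\pi\|_2/\sqrt n$, we have $\|V\|=O(\|\pi\|_2)$. Together with (2.2.4) this proves (a).

For (b), apply (2.4.1) to $U$ and use $\|V\|=O(r_k\beta m)$.

For (c), note that $Q_k$ and $I-D_{k,i}$ are symmetric contractions of rank $O(w)$, and that $\tau\sqrt w=1$. Also $h_{k,i}$, $\ell\tau p_k$ and $E$ have norm $O(r_k)$. Hence

$$\|J_k-G_k\|+\|R_{k,i}-G_{k+1}\|+\|E\|=O(r_k).\tag{2.4.5}$$

It remains to show that $\|G_k-G_l\|=O(r_k\sqrt m)$. By (2.4.1) it suffices to bound the Euclidean norm of the coefficients of the $\xi_j$ in this difference. The sequence $\omega$ has values in $[0,\delta]$ and total variation $2\delta$, so shifting it by $t$ places changes it by at most $\delta\sqrt{2t}$ in that norm. For $t=l-k<H$ the coefficients therefore have norm at most $r_k(\sqrt{2t}+t\|\omega\|_2/H)$. For $t\ge H$ the norm is at most $2r_k\|\omega\|_2$. Both bounds are $O(r_k\sqrt m)$, since $\|\omega\|_2^2=O(H)$. ∎

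# CHAPTER III

# CONVEXITY OF THE DATA

In this chapter we prove that every ordered pair of iterates of stages $0,\dots,N$ satisfies

$$B(u,v)\ge c_1\big(\|\gamma(u)-\gamma(v)\|^2+\|u-v\|^2/\nu\big),\tag{3.0.1}$$

where $c_1>0$ is an absolute constant independent of $\delta$.

**3.1 Neighboring Iterates.** Call two iterates *neighbors* if they lie in the same head, or in the same tail, or if both their clocks are within $\frac13$ of the same integer.

**Lemma 3.1.1.** Inequality (3.0.1) holds within the middle of each stage.

*Proof:* Omit the index $k$. Take $3w\le i<j\le n-w$, and put $d=j-i$ and $d'=\min\{d,w\}$. We have $\chi(t)=\tau+\tau^2t$ for $1\le t\le w$, and $\chi(t)\ge\tau$ for larger $t$. So (2.2.2) gives

$$\begin{aligned}-h_i\cdot(u_j-u_i)&\ge r^2\big(\tfrac12\tau^4d'(d'+1)+\tau^3d\big),\\ h_j\cdot(u_j-u_i)&\ge r^2\big(\tfrac12\tau^4d'(d'-1)+\tau^3(d-1)\big).\end{aligned}\tag{3.1.1}$$

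Also $F(u_i)-F(u_j)=\frac12r^2\tau^4d\le\frac12\delta^2r^2$. The vectors $p$ and $Zs$ are orthogonal to $u_j-u_i$. If $d\le w$, so are $D_iG_{k+1}$ and $D_jG_{k+1}$; if $d>w$, their contributions are bounded by (2.4.3). In either case

$$\min\{B(u_i,u_j),B(u_j,u_i)\}\ge\tfrac14r^2(d'/w)^2.$$

The map $D_i-D_j$ has norm at most $d'/w$ and rank $O(w)$. Hence $\|(D_i-D_j)G_{k+1}\|=O(rd'/w)$. The continuous part of $\chi$ contributes to $h_i-h_j$ at most $O(w)$ coordinates of magnitude $O(r\tau d'/w)$. The part $\tau\operatorname{sgn}(t)$ contributes a vector of norm $O(r\sqrt d/w)$, and $\sqrt d\le d'$. Thus $\|\gamma(u_i)-\gamma(u_j)\|=O(rd'/w)$. Finally, by (2.1.2),

$$\|u_i-u_j\|^2=O(r^2)(d/w+\beta^2)=O(\nu r^2)(d'/w)^2.\qquad∎$$

**Lemma 3.1.2.** Inequality (3.0.1) holds for all neighbors.

*Proof:* Note that $1/\nu\le\tau\le1$. There are three cases.

*The same head or tail.* In a tail, (2.3.3) gives $B(u,v)=\frac\tau2\|u-v\|^2$. In a head there is the further term $(1-\lambda(u))\ell\tau\,p_k\cdot(u-v)$. It is non-negative, because $\lambda(u)<1$ implies $p_k\cdot(u-x_k)=\|p_k\|^2\ge p_k\cdot(v-x_k)$.

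Within a head or a tail, $\gamma(u)-\tau u$ is an affine function of $\lambda(u)$. Its slope has norm $O(r_k)$, by (2.4.5) and $\|G_k-G_{k+1}\|=O(r_k)$. Moreover

$$r_k^2|\lambda(u)-\lambda(v)|^2\le9r_k^2|\theta(u)-\theta(v)|=O(\tau\|u-v\|^2).$$

So $\|\gamma(u)-\gamma(v)\|^2=O(\tau\|u-v\|^2)$, as required.

*Clocks near an even integer $2k+2$.* Here $\lambda=1$. By the table and (2.3.2), $\gamma$ agrees at these iterates with the gradient of

$$\psi(u)=F(y_k)+\gamma(y_k)\cdot(u-y_k)+\tfrac\tau2\|u-y_k\|^2.$$

By Lemma 2.3.1, a step of length $t$ between two consecutive such iterates ends at the minimum of $\psi$ on its line. It therefore lowers $\psi$ by $\tau t^2/2$. Hence $F=\psi$ at these iterates, $B(u,v)=\frac\tau2\|u-v\|^2$, and $\gamma(u)-\gamma(v)=\tau(u-v)$.

*Clocks near an odd integer $2k+1$.* Here $\lambda=0$. Write $u=\hat u+z$ and $v=\hat v+z'$, where $\hat u,\hat v$ are the middle iterates nearest in index. Then

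$$\gamma(u)=\gamma(\hat u)+\tau z,\qquad F(u)=F(\hat u)+\gamma(\hat u)\cdot z+\tfrac\tau2\|z\|^2,$$

and likewise for $v$. The vectors $z,z'$ lie in $A_k+Z_k$, while $\hat u-\hat v$ and $\gamma(\hat u)-\gamma(\hat v)$ are orthogonal to this space. Consequently $B(u,v)=B(\hat u,\hat v)+\frac\tau2\|z-z'\|^2$, and Lemma 3.1.1 applies. ∎

**3.2 Distant Iterates.** We first show that a gradient cannot point appreciably toward an earlier iterate.

**Lemma 3.2.1.** If $u$, in stage $k$, precedes $v$, in stage $l$, and $m=m(k,l)$, then

$$\gamma(v)\cdot(v-u)\ge-O(\delta)\,r_k^2m.$$

*Proof:* We treat the three terms of $\gamma(v)$ in (2.3.1) separately. Put $u'=u$ if $k=l$, and $u'=x_l$ otherwise. By Lemma 2.4.1(a), both $\tau\|v-u\|$ and $\tau\|u'-u\|$ are $O(r_km)$.

*The term $E$.* The parts containing $b_l$ or $\bar b_l$ have norm $O(r_l\tau\beta)$. By (2.4.1), $\tau a_{l+1}\cdot(v-u)=O(r_l\tau\sigma\sqrt\ell)\|v-u\|$. The other parts are bounded multiples of vectors $\tau(P_{l,j}-P_{l,i})s_l$ made of steps after $v$. These are orthogonal to $v-u'$, and their products with $u'-u$ are $O(r_l\tau\beta\sqrt\ell)\|u'-u\|$. So $E\cdot(v-u)=o(r_k^2m)$.

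*The term $J=J_j$,* where $j=l$ or $l+1$. We have $v-x_j\in Q_j$. If $u$ and $v$ lie in the same head, the product is zero. Otherwise $k<j$, and

$$J_j\cdot(v-u)=G_j\cdot(I-Q_j)(x_j-u)=O(r_j\tau\sqrt\ell)\,\|(I-Q_j)(x_j-u)\|.$$

If $j-k\le\ell$, then $u$ is within $n/\ell$ steps of an iterate of stage $k$ used to define $Q_j$. By (2.2.4) the last norm is $O(r_k\sqrt{\Gamma/\ell})$, and the product is $O(\delta)r_k^2$. If $j-k>\ell$, then $m\ge\ell$, and Lemma 2.4.1(a) bounds the product by $O(\delta)r_k^2\sqrt{\ell m}+o(r_k^2m)=O(\delta)r_k^2m$.

*The term $R$.* We may assume $\lambda(v)<1$. Let $d$ middle steps lie between $u'$ and $v$. By (3.1.1) and (2.4.3), the first two parts of $R$ contribute to $R\cdot(v-u')$ at least

$$r_l^2\big(\tau^3(d-1)-o(1)(1+\tau^3d)\big)\ge-o(r_l^2).$$

The part $\ell\tau p_l$ contributes a non-negative amount. This settles the case $k=l$.

If $k<l$, that amount is $\ell\tau\|p_l\|^2\ge\ell r_l^2/4$, by (2.4.2). Apply (2.4.1) to each part of $R$, using $\beta\ell=o(1)$ for the last. With Lemma 2.4.1(a) this gives

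$$|R\cdot(x_l-u)|=O(r_l\tau\sqrt\ell)\|x_l-u\|\le O(\delta)\,r_lr_k\sqrt{\ell m}+o(r_k^2m)\le O(\delta)(\ell r_l^2+mr_k^2).$$

For small $\delta$, the term $O(\delta)\ell r_l^2$ is absorbed by $\ell r_l^2/4$. ∎

Next we show that later iterates lie well down the main part of the gradient.

**Lemma 3.2.2.** Let $\Psi$ be $I-Q_k$ or $D_{k-1,i}$, and let $v$ be an iterate of stage $l\ge k$. Then

$$-\Psi G_k\cdot(v-x_k)\ge-O(\delta)r_k^2.$$

If $v$ does not precede $u_{k,n-w}$, the left side is at least $20\,r_k^2\,m(k,l)$.

*Proof:* Write $r=r_k$ and $m=m(k,l)$. Let $W$ be the range of the symmetric contraction $I-\Psi$. It is $\mathcal F_k$-measurable and has dimension $O(w)$.

Suppose first that $l=k$, with $d$ middle steps before $v$. Write $G_k=-\delta r\xi_k+X$, where $X$ has size $O(r\tau)$ from $k+1$. By (2.2.2) and $\delta/\sqrt n\ge\tau^2$,

$$\delta r\,\xi_k\cdot(v-x_k)\ge r^2\tau^3d.$$

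Inserting $\Psi$ changes the left side by at most

$$\delta r\|W\xi_k\|\,\|v-x_k\|=O(\delta r^2)\sqrt{w/n}\,\sqrt\Gamma=O(\delta)r^2.$$

Using (2.4.3) for $X$, we obtain $-\Psi G_k\cdot(v-x_k)\ge r^2(\frac12\tau^3d-O(\delta))$. Both assertions follow, because $\tau^3(n-4w)\to\infty$.

Now let $l>k$. We use (2.4.4), and apply the last estimate in (2.4.1) to $G_k$ and $U+V$. We have $\|\xi_j\|^2\ge\frac12$, $\xi_j\cdot\zeta_j\ge\frac12r_j\sqrt\Gamma$ and $\xi_l\cdot P_{l,i'}\zeta_l\ge0$ for every $i'$. So the terms of $-G_k\cdot(U+V)$ which pair a stage with itself total at least

$$\frac r2\sum_{j=k}^{l-1}\omega_{j-k}\big(r_j\sqrt\Gamma+\pi_j\big)=\frac r2\sum_{t=0}^{l-k-1}r_{k+t}\big(\sqrt\Gamma\,\omega_t+(\omega*\eta)_t\big).$$

Keep the first $\min\{l-k,H\}\ge m/2$ terms, in which $r_{k+t}\ge r/3$. By Lemma 2.1.1 the total is at least

$$r^2\big(80m+\delta\sqrt{\Gamma m}/20\big).$$

There are three errors. The terms pairing different stages contribute

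$$O(\sqrt{n\ell})\cdot r\tau\cdot r\beta\big(\sqrt m+m/\sqrt n\big).$$

The remainder in (2.4.4) contributes $\|G_k\|\,O(r\beta)=O(r^2\beta\sqrt\Gamma)$. Inserting $\Psi$ contributes at most $\|WG_k\|\,\|W(v-x_k)\|$, where $\|WG_k\|=O(r)$ and Lemma 2.4.1(b) applies. Each error is $o(r^2)(\sqrt{\Gamma m}+m)$, and the result follows. ∎

**Theorem 3.2.1.** Inequality (3.0.1) holds for all iterates of stages $0,\dots,N$.

*Proof:* Let $u$, in stage $k$, precede $v$, in stage $l$. By Lemma 3.1.2 we may assume that they are not neighbors, and then $\theta(v)-\theta(u)>\frac13$. Write $r=r_k$, $m=m(k,l)$ and $\Delta=F(u)-F(v)$. By Lemma 2.4.1(a) and (c), it suffices to prove

$$\min\{B(u,v),B(v,u)\}\ge r^2m/20.\tag{3.2.1}$$

If $l\le k+1$, the advance of the clock gives $\Delta\ge(\frac16-o(1))r^2$. If $l\ge k+2$, then (2.2.3) gives $\Delta\ge2e^{-2}r^2\min\{l-k-1,H\}$. With the upper bound in (2.2.3), we have in all cases

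$$r^2m/13\le\Delta\le3r^2m.$$

Since $B(v,u)=\Delta+\gamma(v)\cdot(v-u)$, Lemma 3.2.1 proves (3.2.1) for $B(v,u)$.

It remains to estimate $B(u,v)=-\gamma(u)\cdot(v-u)-\Delta$. Let $\alpha_1,\alpha_2,\alpha_3$ be the portions of $\Delta$ incurred in the head of stage $k$, the tail of stage $k$, and the head of stage $k+1$. We go through the terms of $\gamma(u)$.

(i) If $J=J_j$, then $u-x_j\in Q_j$. So $-J\cdot(v-u)=-J_j\cdot(v-x_j)$, which is a quantity estimated in Lemma 3.2.2.

(ii) Suppose $\lambda(u)<1$, and consider $-R$ on the steps between $u$ and $v$ in sweep $k$. The vector $p_k$ is orthogonal to these steps. The other two parts together contribute at least $-o(r^2)$, by (3.1.1) and (2.4.3). If $l>k$, then $-D_{k,i}G_{k+1}$ contributes $o(r^2)$ on the block step, by (2.4.1). After that it contributes a quantity estimated in Lemma 3.2.2.

(iii) The vectors $h_{k,i}$, $\ell\tau p_k$, $\tau Z_ks_k$, and whichever of $\tau(u-u_{k,3w})$ and $\tau(u-y_k)$ occurs, are $\mathcal F_{k+1}$-measurable and have norm $O(r)$. By Lemma 2.4.1(b), their products with the displacement after $y_k$ are $o(r^2m)$. The same holds for $\tau a_{k+1}$ after $y_{k+1}$. The parts of $E$ containing $b_k$ or $\bar b_k$ contribute $O(r\tau\beta)\|v-u\|=o(r^2m)$.

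(iv) The remaining products with $-E$ follow from the orthogonality of the steps. The term $\tau(u_{k,3w}-u)$ gives $2\alpha_1$. Each of $\tau Z_ks_k$ and $\tau(y_k-u)$ gives $2\alpha_2$. The term $\tau a_{k+1}$ gives $2\alpha_3+o(r^2)$, since $a_{k+1}$ is orthogonal to $Z_k+S_k$ and differs from $A_{k+1}s_{k+1}$ by a vector in $A_{k+1}$ of norm $O(r\beta)$.

Let $\Pi$ be the sum of the quantities from Lemma 3.2.2 arising in (i) and (ii), with their weights $\lambda=\lambda(u)$ and $1-\lambda$. We have shown that

$$B(u,v)\ge\Pi-\Delta-o(r^2m)+\begin{cases}2\alpha_2+2\lambda\alpha_3&\text{if }u\text{ is in the tail,}\\ 2\alpha_1+2(1-\lambda)\alpha_2&\text{otherwise.}\end{cases}\tag{3.2.2}$$

If $v$ does not precede $u_{k+1,n-w}$, then $m(k+1,l)\ge m/2$, and Lemma 3.2.2 gives $\Pi\ge9r^2m$. Hence $B(u,v)\ge5r^2m$.

Suppose now that $v$ precedes $u_{k+1,n-w}$. Then $m\le2$, $\Pi\ge-O(\delta)r^2$, and

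$$\Delta=\alpha_1+\alpha_2+\alpha_3+O(\delta)r^2,\qquad\alpha_3\le(\tfrac12+o(1))r^2.$$

If $u$ is not in the tail, apply Lemma 3.2.2 to $J_k$, using its second assertion when $\alpha_2>0$. This gives $\Pi\ge2\lambda\alpha_2-O(\delta)r^2$, and so

$$B(u,v)\ge\alpha_1+\alpha_2-\alpha_3-O(\delta)r^2.$$

If $\alpha_3=0$, the right side is at least $\Delta-O(\delta)r^2$. If $\alpha_3>0$, the whole tail lies between $u$ and $v$, so $\alpha_2=(2+o(1))r^2$ and the right side exceeds $r^2$.

If $u$ is in the tail and $\lambda=1$, then (3.2.2) gives $B(u,v)\ge\Delta-O(\delta)r^2$. If $u$ is in the tail and $\lambda<1$, then $\theta(u)<2k+\frac53$ and $\alpha_2\ge(\frac23-o(1))r^2$. In that case $B(u,v)\ge\alpha_2-\alpha_3-O(\delta)r^2$.

In each of these cases $B(u,v)\ge(\frac16-O(\delta))r^2\ge r^2m/20$. ∎

# CHAPTER IV

# RATES OF CONVERGENCE

**4.1 Arbitrary Rotation Rules.**

**Theorem 4.1.1.** There are absolute constants $n_0$ and $C_0$ with the following property. Let $n\ge n_0$, and let $\kappa=C/c$ and the integer $K$ satisfy

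$$n\le\kappa\le\exp(n^{1/20}),\qquad1\le K\le\exp(n^{1/20}).$$

Then for every rotation algorithm and every $x_0$ there is a $g\in\mathcal G(c,C)$ with $g(x_0)>g^*$ and

$$g(x_K)-g^*\ge\frac12\exp\Big(-\frac{C_0K}{\kappa\sqrt n}\Big)\big(g(x_0)-g^*\big).$$

*Proof:* The constant $c_1$ of (3.0.1) depends neither on the algorithm nor on $\delta$. We may therefore fix $\delta\le c_1^2$. We may also assume $C=1/c_1$, since a fixed rescaling of the values can be absorbed into the selection rules. Then $c=\delta/(c_1\nu)\le c_1/\nu$.

By Theorem 3.2.1 and Lemma 1.2.1, some $g\in\mathcal G(c,C)$ has the values $F$ and the gradients $\gamma$ at the iterates of stages $0,\dots,N$. By Lemma 2.3.1 and strict convexity, each prescribed step ends at the unique minimum of $g$ on its line or affine subspace. By induction, the algorithm applied to $g$ makes the same selections as in Section 2.2 and produces these iterates.

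Since $g^*\le F(x_N)$, (2.2.3) gives

$$\frac{g(x_K)-g^*}{g(x_0)-g^*}\ge\frac{F(x_K)-F(x_N)}{F(x_0)-F(x_N)}\ge\frac{2\sum_{j=K}^{K+H-1}r_j^2}{3\sum_{j\ge0}r_j^2}=\tfrac23(1-e^{-2})\,e^{-2K/H}.$$

Now $\frac23(1-e^{-2})>\frac12$ and $H\ge\delta^2\kappa\sqrt n/2$. Take $C_0=4/\delta^2$. ∎

The theorem applies to the Rosenbrock directions with the minimization step-size (4.2.3) of [3]. It also applies to the bounded step-size (4.2.1) of [3] when the constant in that bound is at least $1/c$, since the bound then never shortens a step.

**4.2 Centroid Directions.** Let $\bar u_k=\frac1n\sum_{i=1}^nu_{k,i}$. A *centroid algorithm* is a rotation algorithm which, after each sweep, minimizes along the line through $y_k$ and $\bar u_k$ whenever these points differ. It may keep the axes fixed and take $S_k$ to be the span of $y_k-\bar u_k$. Alternatively it may take $S_k=0$ and choose any new basis whose first vector is parallel to $y_k-\bar u_k$.

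If the steps of the sweep are $t_ie_i$, Rosenbrock's first new axis is parallel to $\sum t_ie_i$. The centroid direction is $\sum(i-1)t_ie_i$.

The following proof bounds the decrease by differences of successive gradients, as in [4]. The centroid supplies a second bound, and the two are combined by a discrete form of Agmon's inequality.

**Theorem 4.2.1.** For all $n$, all $g\in\mathcal G(c,C)$ and all $K\ge1$, a centroid algorithm satisfies

$$g(x_K)-g^*\le\exp\Big(-\frac{K-1}{4\kappa\sqrt n}\Big)\big(g(x_0)-g^*\big).$$

*Proof:* Fix $k$. Put $\gamma_i=g'(u_{k,i})$, $\bar\gamma=g'(\bar u_k)$ and $\Delta=g(u_{k,1})-g(u_{k+1,1})$. In either form of the algorithm, $g(u_{k+1,1})\le\min\{g(y_k),g(\bar u_k)\}$. We use the inequality

$$g(v)\ge g(u)+g'(u)\cdot(v-u)+\|g'(v)-g'(u)\|^2/(2C),$$

valid for all $u,v$ [12, Corollary 1]. Apply it first with $u=u_{k,i}$ and $v=u_{k,i-1}$, where the linear term vanishes. Apply it next with $u=\bar u_k$ and $v=u_{k,i}$, where the linear terms sum to zero. This gives

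$$\sum_{i=2}^n\|\gamma_i-\gamma_{i-1}\|^2\le2C\Delta,\qquad\sum_{i=1}^n\|\gamma_i-\bar\gamma\|^2\le2Cn\Delta.\tag{4.2.1}$$

For real $z_1,\dots,z_n$ and any $j$,

$$z_j^2\le\frac1n\sum_iz_i^2+\sum_{i\ge2}|z_i^2-z_{i-1}^2|\le\frac1n\sum_iz_i^2+2\Big(\sum_iz_i^2\Big)^{1/2}\Big(\sum_{i\ge2}(z_i-z_{i-1})^2\Big)^{1/2}.$$

Take $z_i=(\gamma_i-\bar\gamma)\cdot e_{k,j}$, so that $z_j=-\bar\gamma\cdot e_{k,j}$. Sum over $j$ and use the Cauchy-Schwarz inequality and (4.2.1). The result is

$$\|\bar\gamma\|^2\le2C(1+2\sqrt n)\Delta.$$

Strong convexity gives $\|\bar\gamma\|^2\ge2c(g(\bar u_k)-g^*)$. Hence

$$g(u_{k+1,1})-g^*\le\kappa(1+2\sqrt n)\Delta,$$

and so $g(u_{k,1})-g^*\le4\kappa\sqrt n\,\Delta$. Each stage therefore multiplies $g(u_{k,1})-g^*$ by at most $1-1/(4\kappa\sqrt n)$. Finally, $g(u_{0,1})\le g(x_0)$ and $g(x_K)\le g(u_{K-1,1})$. ∎

**Corollary 1.** Let $n\ge n_0$, $\kappa\ge n$, $0<\epsilon\le\frac14$ and $\kappa\sqrt n\log(1/\epsilon)\le\exp(n^{1/20})$. Let $K^*$ be the least $K$ for which some rotation algorithm guarantees $g(x_K)-g^*\le\epsilon\,(g(x_0)-g^*)$ for all $g\in\mathcal G(c,C)$. Then

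$$\frac1{2C_0}\,\kappa\sqrt n\log\frac1\epsilon\ \le\ K^*\ \le\ 2+4\kappa\sqrt n\log\frac1\epsilon.$$

*Proof:* The upper bound follows from Theorem 4.2.1. If $K^*>\exp(n^{1/20})$, the lower bound follows from the hypothesis. Otherwise apply Theorem 4.1.1 and use $\log(1/(2\epsilon))\ge\frac12\log(1/\epsilon)$. ∎

The corollary gives the optimal order for the class, but not the order for Rosenbrock's own rule. For any rotation algorithm, $\gamma_j\cdot e_{k,j}=0$ implies

$$\|g'(y_k)\|^2\le n\sum_{i\ge2}\|\gamma_i-\gamma_{i-1}\|^2\le2Cn\big(g(x_k)-g(y_k)\big).$$

So, in the range of the corollary, the worst case of that rule lies between the orders $\kappa\sqrt n\log(1/\epsilon)$ and $\kappa n\log(1/\epsilon)$, and we have not located it more exactly. The functional in Theorem 4.1.1 depends on the algorithm and on $K$, and need not be quadratic. The theorem does not cover randomized rules or non-orthogonal sweeps, and the constants $n_0$, $C_0$ and $1/20$ have not been optimized.
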